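# Who Can Be Framed? Rewriting Stage Accountability in Deep Tanh Networks Without Updating the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Accountability attribution credits or blames a training stage by asking how the model would behave had the stage been skipped. We show that the answer can be chosen by a later stage that never changes the model. Our setting is SGD with a small learning rate and no weight decay, on fully connected tanh networks of any depth, with scalar output, hidden widths at least 3, and input dimension $d$.

We first prove a steering theorem. If $d\ge 2n+3$, one sequence of *correctly labelled* examples takes almost any $n$ networks arbitrarily close to $n$ separately chosen target functions in the architecture. The labels may come from any smooth ground truth. The targets need only match it at one common input where its gradient is nonzero; hard labels also require that input to lie on a sufficiently curved part of the decision boundary. The proof uses Ax's theorem on exponentials of power series.

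It follows that, for almost every pipeline with real-valued labels, a final stage whose gradients all vanish on the deployed model can set the effects of $n$ earlier stages on a test output to any values, up to any tolerance. For $N$ stages and $d\ge 2^N+1$, steps of this kind can forge every counterfactual outcome except those of the checkpoints actually observed. Comparing consecutive checkpoints is then the only continuous attribution rule that resists such steps and is correct for additive effects. The results are existence theorems and do not bound the number of steps.

## 1. Introduction

A deployed model is often the work of several parties, each continuing from the checkpoint left by the last. Zhang et al. (2025) asked how to divide responsibility among these stages. They defined the effect of a stage by skipping it, and introduced the AA-Score, a first-order estimate of that effect computed from the training log. They evaluate the estimate against retraining, and they warn that a malicious developer might adapt to the audit.

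We ask how much control such a developer has over the **retraining counterfactual itself**. An attack on an estimator can be answered with a better estimator. An attack on the counterfactual also defeats an auditor who can afford to rerun everything.

We give the developer very little to work with. The developer may add training steps, but each example must carry the current model's own prediction as its label. Every gradient is then zero and no weight moves. We call these steps **silent**. They act only in the auditor's reruns, where the incoming checkpoint differs from the model that produced the labels.

One would expect silent steps to pull every rerun toward the deployed model. With a convex loss and a small learning rate, they cannot push a rerun farther away. We prove that in a deep tanh network they can send different reruns to different destinations of the developer's choice.

Our contributions, for the networks and optimizer of §3, are the following.

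- We prove a **steering theorem**. For $d\ge2n+3$, selecting and ordering correctly labelled examples controls almost any $n$ networks at once, provided their targets match the ground truth at one suitable input (Theorem 4.1).
- We show that **one silent stage** can approximately prescribe $n$ stage effects and make all AA-Scores arbitrarily small, for almost every pipeline with $d\ge 2n+3$ (Theorem 4.2).
- We determine **exactly what silent steps can forge** in almost every $N$-stage pipeline with $d\ge2^N+1$ (Theorem 4.3), and identify the attribution rule that survives (Corollary 4.4).

## 2. Related Work

**Responsibility and causal analysis** An agent who stays idle, but would have intervened had events gone differently, is a classical difficulty for counterfactual accounts of responsibility (Frankfurt, 1969; see Halpern & Pearl, 2005, on preemption). A silent stage is such an agent. Our contribution is to build one from ordinary gradient steps and to determine its power. The rule in Corollary 4.4 is the familiar vector of marginal contributions in chronological order, as used in asymmetric Shapley values (Frye et al., 2020).

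**Attribution and its manipulation** Zhang et al. (2025) and Gunn (2026) bound the error of counterfactual predictions under stability assumptions. Attacks on data attribution scores have been developed by Wang et al. (2025), Gao et al. (2026), and Keating et al. (2026). Thudi et al. (2022) show that different data can produce the same training trajectory. We characterize the exact outcomes of retraining that can be reached while the observed checkpoints stay fixed.

**Controlling training through data** Shumailov et al. (2021) demonstrated poisoning by data order alone. Iterative teaching selects examples to bring one learner, or a group of learners, to a common target (Liu et al., 2017; Yeo et al., 2019). Lu et al. (2023) study which parameters poisoned data can reach. Chatziafratis et al. (2019) encode computations in online gradient descent. Zhao et al. (2025) use geometric control to study manifolds invariant under training on all datasets. Simultaneous control of many points is known for neural ODEs (Cuchiero et al., 2020; Agrachev & Sarychev, 2022), where weights control data. Here data control weights, the labels are fixed, and the weight given to an example cannot be negative. We know of no earlier theorem like Theorem 4.1, even for $n=1$.

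**Independence of neurons** Fefferman (1994) identified generic deep tanh networks from their complex singularities. We need an independence statement on submanifolds defined by an arbitrary smooth labelling function, and obtain it from Ax (1971).

## 3. Preliminaries

### 3.1 Networks and Optimization Dynamics

Fix $H\ge1$ hidden layers of widths $m_1,\dots,m_H\ge3$, and let $m=\sum_l m_l$. The network is
$$t_0=x\in\mathbb R^d,\qquad z_l=W_lt_{l-1}+b_l,\qquad t_l=\tanh z_l,\qquad f(\theta,x)=a^\top t_H+c .$$
All parameters $\theta\in\mathbb R^p$ are trained. A **sign flip** negates the incoming weights, bias, and output weight of some neurons in the last hidden layer. It does not change the function $f(\theta,\cdot)$.

An example $(x,y)$ has gradient
$$G(\theta;x,y)=\big(\chi(f(\theta,x))-y\big)\nabla_\theta f(\theta,x).$$
Here $\chi(s)=s$ for squared loss, and $\chi(s)=1/(1+e^{-s})$ for cross-entropy. A **run** processes a finite sequence of examples by
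$$v_{k+1}=\mu v_k+G(\theta_k;x_k,y_k),\qquad \theta_{k+1}=\theta_k-\eta v_{k+1},\qquad v_0=0. \tag{1}$$
The learning rate $\eta>0$ is constant within a run, and the momentum $\mu\in[0,1)$ is arbitrary but fixed. We identify a run with its map from initial to final parameters.

Let $X\subset\mathbb R^d$ be open, and let $f^*\in C^\infty(X)$ be a ground truth. The **soft label** of $x$ is $\chi(f^*(x))$; for squared loss this is the exact regression label. The **hard label**, used with cross-entropy, is $\mathbf 1[f^*(x)>0]$.

**Definition 3.1.** For soft labels, an **anchor** is a point $x_0\in X$ with $\nabla f^*(x_0)\neq0$. For hard labels and $n$ networks, we also require that $f^*(x_0)=0$ and that the Hessian of $f^*$ at $x_0$, restricted to $\nabla f^*(x_0)^\perp$, has rank at least $2n-1$.

### 3.2 Stage Effects and Silent Steps

A **pipeline** consists of an initialization $\theta_\varnothing$ and $N$ nonempty runs $T_1,\dots,T_N$. Velocity is reset between stages, as in the retraining protocol of Zhang et al. (2025). Write $[k]=\{1,\dots,k\}$ and $[0]=\varnothing$. For $A\subset[N]$, let $\theta_A$ be the result of executing only the stages in $A$, in their original order. The observed checkpoints are those of the **prefixes** $[0],\dots,[N]$.

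Fix a test input and let $\gamma(\theta)=f(\theta,x_{\rm test})$. The **outcome table** is $Y(A)=\gamma(\theta_A)$. The **effect** of a set $S$ of stages is the final outcome minus the outcome when $S$ is skipped.

The AA-Score of a set of steps is $\nabla\gamma(\theta_{[N]})^\top E$, where $E$ sums their state increments after propagation through the Jacobians of all later steps. Appending a run $\Psi$ replaces $E$ by $D\Psi(\theta_{[N]})E$.

**Definition 3.2.** A run is **silent at $\theta$** if each of its examples has label $y=\chi(f(\theta,x))$. A **padding** of a pipeline replaces each $T_k$ by $\Psi_k\circ T_k$, where $\Psi_k$ is a possibly empty run that is silent at $\theta_{[k]}$.

Started at $\theta$, a silent run has zero gradient and zero velocity throughout. Padding therefore preserves every observed checkpoint.

"Almost every pipeline" refers to Lebesgue measure on the initialization, the $N$ learning rates, and the examples in $\mathbb R^d\times\chi(\mathbb R)$. The stage lengths are arbitrary but fixed.

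## 4. The Limits of Counterfactual Accountability

### 4.1 Steering Several Networks with Correct Labels

**Theorem 4.1 (Simultaneous steering).** *Let $d\ge2n+3$. Fix $X$, $f^*$, soft or hard labels, and an anchor $x_0$. There is an open set $\mathcal G\subset(\mathbb R^p)^n$ of full measure with the following property.*

*Let $(\theta_1,\dots,\theta_n)\in\mathcal G$ and $\varepsilon>0$, and let the targets $\theta_1^\dagger,\dots,\theta_n^\dagger$ satisfy $f(\theta_i^\dagger,x_0)=f^*(x_0)$. For every sufficiently small $\eta$, there is a single run $\Psi$ on correctly labelled inputs from $X$ such that, up to sign flips of the targets,*
$$\|\Psi(\theta_i)-\theta_i^\dagger\|<\varepsilon\qquad(i=1,\dots,n).$$

Any network becomes an admissible target once its output bias is adjusted. The set $X$ may be an arbitrarily small ball around $x_0$.

The proof is in Appendix B. It starts from the inputs on which all $n$ networks reproduce the label. By perturbing such an input, we can give one network a small error of either sign and keep the others correct. Only that network then moves. The difficulty is to show that these moves span all parameter directions, on a set large enough to contain a path to the targets.

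For any given tuple of networks, some smooth $f^*$ makes this fail. We use Ax's theorem to show that no $f^*$ makes it fail for *two* tuples in general position with respect to each other. This confines the failures to codimension two, so paths can avoid them.

### 4.2 Forging Stage Effects with One Silent Stage

The counterfactual checkpoints of a pipeline share their initialization and data, so they might all lie in the exceptional set of Theorem 4.1. Appendix C shows that, for almost every pipeline, they can nevertheless be steered.

**Theorem 4.2 (One silent stage).** *The following holds for almost every pipeline. Let $S_1,\dots,S_n\subset[N]$ be distinct and nonempty, with $d\ge2n+3$. Let $\tau_1,\dots,\tau_n\in\mathbb R$ and $\varepsilon>0$, and let $X$ be any nonempty open set. For every sufficiently small $\eta$, there is a run with inputs in $X$, silent at $\theta_{[N]}$, such that after it is appended as stage $N+1$:*

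1. *the effect of $S_i$ is within $\varepsilon$ of $\tau_i$, for every $i$;*
2. *every set of steps has AA-Score less than $\varepsilon$ in absolute value.*

Taking $S_i=\{i\}$ prescribes the credit or blame of every earlier stage once $d\ge2N+3$. The silent stage itself has effect exactly zero.

This is consistent with the error bound of Zhang et al. (2025), which assumes stability on the region between the observed and counterfactual trajectories. It shows that stability along the observed trajectory cannot replace that assumption. For $\mu=0$, each silent step has Jacobian $I-\eta\chi'(f)\nabla_\theta f\,\nabla_\theta f^\top$ at the deployed model, and this has norm at most one for small $\eta$.

### 4.3 What Cannot Be Forged

One might hope that averaging over more counterfactuals, as Shapley and Banzhaf values do, would restore robustness. The next theorem, proved in Appendix D, rules this out.

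**Theorem 4.3 (All forgeable tables).** *Let $N\ge2$ and $d\ge2^N+1$. For almost every pipeline, the closure of the set of outcome tables of its paddings is exactly*
$$\big\{\tilde Y\in\mathbb R^{2^N}:\ \tilde Y([k])=Y([k])\ \text{ for }k=0,\dots,N\big\}.$$

For example, $224\times224$ colour inputs allow $N\le17$.

An **attribution rule** is a map $\phi$ from outcome tables to $\mathbb R^N$. Call it *correct on additive tables* if $\phi_k(Y)=w_k$ whenever $Y(A)=Y(\varnothing)+\sum_{k\in A}w_k$ for all $A$. Leave-one-stage-out effects, Shapley values, and Banzhaf values are all continuous and correct on additive tables.

**Corollary 4.4 (The surviving rule).** *Fix a pipeline to which Theorem 4.3 applies. If $\phi$ is continuous, is correct on additive tables, and gives the same answer on all paddings of the pipeline, then*
$$\phi_k(Y)=\gamma(\theta_{[k]})-\gamma(\theta_{[k-1]}).$$
*Conversely, this formula defines a rule with all three properties.*

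## 5. Discussion and Limitations

The steering mechanism needs trainable features. If the hidden layers are frozen, the loss is convex, and small steps without momentum cannot increase the distance between checkpoints (Hardt et al., 2016). An exceptional set is needed in Theorem 4.1, since equal checkpoints remain equal. Some condition on the labels is also needed: for squared loss and constant $f^*$, the quantity $\|a\|^2+(c-f^*)^2$ never increases under gradient flow.

Our results do not give a practical attack. We prove no bound on the number of steps or the required precision, and both may be enormous. The developer must know the relevant counterfactual checkpoints. The auditor is assumed to replay the recorded examples with their recorded labels, which is the intervention of Zhang et al. (2025).

We do not treat weight decay, adaptive optimizers, discrete inputs, or other activations, and we do not claim that $2n+3$ is optimal. Corollary 4.4 concerns rules that use only the outcome table. An auditor who reads the log could notice exactly silent steps and delete them, although this changes the intervention being measured.

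## 6. Conclusion

In deep tanh networks with enough input dimensions, correctly labelled data can steer almost any tuple of checkpoints to separate destinations. Steps that do nothing in the actual run can therefore decide the outcome of the reruns on which stage accountability is based. A guarantee against strategic developers must restrict the permitted stages, use information beyond the outcome table, or rely only on the observed checkpoints.

## Impact Statement

These results describe a way to manipulate audits, but they provide no efficient procedure. Their main implication is that retraining should not be treated as conclusive evidence of fault when an interested party chose the later training data.

## Appendix A. Algebraic Independence of Neurons

Let $S\subset\mathbb R^d$ be a smooth submanifold through $x_0$. In all algebraic statements, a smooth function on $S$ stands for its Taylor series at $x_0$ in local coordinates. These series form an integral domain, and we work in its fraction field. Transcendence degrees are taken over $\mathbb R$.

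**Ax's theorem** (Ax, 1971). *If $w_1,\dots,w_r\in\mathbb R[[s_1,\dots,s_k]]$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}\mathbb R(w_1,\dots,w_r,e^{w_1},\dots,e^{w_r})\ge r+\operatorname{rank}(\partial w_i/\partial s_j).$$

**Lemma A.1.** *Suppose that $w_1,\dots,w_r$ on $S$ are $\mathbb Q$-independent modulo constants and belong to $\mathbb R(x,e^{w_1},\dots,e^{w_r})$. Then this field has transcendence degree at least $r+\dim S$.*

*Proof.* Let $\rho$ be the rank in Ax's theorem. The differentials of the $w_i$ and $e^{w_i}$ span a space of dimension $\rho$, and those of the coordinates of $x$ span the whole space of dimension $\dim S$. An element algebraic over a list has its differential in the span of the differentials of that list. Adjoining $x$ therefore raises the transcendence degree by at least $\dim S-\rho$. ∎

We apply this with the $w_i$ equal to twice the preactivations. Each preactivation is affine in $x$ or in earlier activations, and $\tanh z$ generates the same field as $e^{2z}$.

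Call $\theta$ **nondegenerate** if all entries of $a$ and all columns of $W_2,\dots,W_H$ are nonzero. For a parameter direction $\lambda=((\Lambda_l,\beta_l)_l,\alpha,\kappa)$, backpropagation gives
$$g_\lambda:=\langle\lambda,\nabla_\theta f\rangle=\sum_{l=1}^H\delta_l^\top(\Lambda_lt_{l-1}+\beta_l)+\alpha^\top t_H+\kappa, \tag{2}$$
where, with entrywise squares and products,
$$\delta_H=(1-t_H^2)\odot a,\qquad \delta_l=(1-t_l^2)\odot W_{l+1}^\top\delta_{l+1}.$$
Let $\bar t$ list all activations except the last entry of $t_H$. It has $m-1$ entries.

**Lemma A.2.** *Let $\theta$ be nondegenerate, with $f=f(\theta,\cdot)$ nonconstant on $S$. Suppose that $\bar t$ is algebraically independent over a field $\mathbb F\supset\mathbb R(x,f)$. Then:*

1. *the entries of $\delta_1$ are linearly independent over $\mathbb R$;*
2. *if $g_\lambda=0$ on $S$, then $\lambda$ vanishes outside the first layer, and $\Lambda_1x+\beta_1=0$ on $S$.*

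*Proof.* Over $\mathbb F$, the entries of $\bar t$ are indeterminates. The remaining activation is determined by $a^\top t_H=f-c$.

We first note the following fact.

(∗) If $\sum_j\omega_jt_{H,j}^2$ is affine in $t_H$, with all coefficients in $\mathbb F(t_1,\dots,t_{H-1})$, then $\omega=0$.

Indeed, the quadratic form must vanish on $a^\perp$. Evaluating it at $e_j/a_j-e_k/a_k$ gives $\omega_j/a_j^2+\omega_k/a_k^2=0$ for all $j\ne k$. Since $m_H\ge3$, every $\omega_j$ is zero.

By (∗), the entries of $\delta_H$ are linearly independent. Suppose those of $\delta_{l+1}$ are. Then each $(W_{l+1}^\top\delta_{l+1})_j$ is a nonzero polynomial in the layers above $l$. Comparing coefficients of $t_{l,j}^2$ shows that the entries of $\delta_l$ are independent. This proves part 1.

For part 2, proceed upward. Suppose that $\Lambda_kt_{k-1}+\beta_k=0$ for all $k<l$. If $l<H$, the coefficient of $t_{l,j}^2$ in (2) is
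$$-(W_{l+1}^\top\delta_{l+1})_j\,(\Lambda_lt_{l-1}+\beta_l)_j,$$
so the second factor vanishes. If $l=H$, the same conclusion follows from (∗). For $l\ge2$ this forces $\Lambda_l=0$ and $\beta_l=0$.

What remains is $\alpha^\top t_H+\kappa=0$. Hence $\alpha=sa$ for a real $s$, and $s(f-c)+\kappa=0$. Since $f$ is nonconstant, $s=\kappa=0$. ∎

## Appendix B. Proof of Theorem 4.1

Write $\Theta=(\theta_1,\dots,\theta_n)$ and $f_i=f(\theta_i,\cdot)$. Let $y(x)$ be the correct label, and set
$$V_x(\Theta)=-\big(G(\theta_i;x,y(x))\big)_{i=1}^n .$$
A tuple is **reachable** from $\Theta$ if it is the endpoint of a solution of $\dot\Theta=\sum_ju_j(s)V_{x_j}(\Theta)$. We allow finitely many $x_j\in X$, a finite time interval, and bounded piecewise continuous weights $u_j\ge0$. Reachability is transitive.

### B.1 Reduction to a Positive Spanning Condition

**Lemma B.1.** *Let $\xi(s)$ solve $\dot\xi=\sum_ju_j(s)V_j(\xi)$ on $[0,T]$, for smooth vector fields $V_j$ and weights as above. Let $\varepsilon>0$. For all sufficiently small $\eta$, there is a finite index sequence $(j_k)$ such that*
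$$v_{k+1}=\mu v_k-V_{j_k}(\xi_k),\qquad \xi_{k+1}=\xi_k-\eta v_{k+1},\qquad (\xi_0,v_0)=(\xi(0),0)$$
*ends within $\varepsilon$ of $\xi(T)$.*

*Proof.* Cut off the fields outside a compact neighbourhood of the trajectory, so that they are bounded and Lipschitz. Divide time into intervals of length $h$. On each interval, run the fields consecutively, giving $V_j$ the duration $\int u_j$. The local error is $O(h^2)$, so the global error is $O(h)$. Fix a small $h$.

Replace each piece of duration $s$ by $\lfloor(1-\mu)s/\eta\rfloor$ steps. The velocities are bounded, so $\bar\xi_k=\xi_k-\eta\mu v_k/(1-\mu)$ is within $O(\eta)$ of $\xi_k$. It satisfies
$$\bar\xi_{k+1}=\bar\xi_k+\tfrac{\eta}{1-\mu}V_{j_k}(\xi_k).$$
This is Euler's method with an additional local error $O(\eta^2)$, and it converges uniformly as $\eta\to0$. In particular, the cutoff is never active for small $h$ and $\eta$. ∎

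Let $\mathcal O$ be the set of $\Theta$ at which the nonnegative combinations of the $V_x(\Theta)$, $x\in X$, fill $\mathbb R^{np}$. At such a point, finitely many of these vectors have $0$ in the interior of their convex hull. Hence $\mathcal O$ is open.

**Lemma B.2.** *Any two points in the same connected component of $\mathcal O$ are reachable from each other.*

*Proof.* Join them by a polygonal path in $\mathcal O$. At each time on a segment, its velocity is a strictly positive combination of finitely many $V_{x_j}$ that span $\mathbb R^{np}$. By full rank, the coefficients extend continuously to nearby times, and they stay positive. Finitely many such time intervals cover the path. ∎

### B.2 Two Tuples in General Position Cannot Both Fail

Let $M=\{\theta:f(\theta,x_0)=f^*(x_0)\}$. Call a tuple in $M^r$ **free** if its networks are nondegenerate and, for every nonzero $q\in\mathbb Q^{rm}$, the input gradients
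$$\nabla f^*,\ \nabla f_1,\dots,\nabla f_r,\ \sum_\nu q_\nu\nabla z_\nu \tag{3}$$
are linearly independent at $x_0$. The sum runs over all hidden neurons of the $r$ networks. The empty tuple is free, and so is every subtuple of a free tuple.

For a free $n$-tuple, define a smooth submanifold of codimension $n$ near $x_0$:
$$Z=\begin{cases}\{f_1=\dots=f_n=f^*\}&\text{for soft labels,}\\ \{f_1=\dots=f_n,\ f^*=0\}&\text{for hard labels.}\end{cases}$$

**Lemma B.3.** *If $\Theta\in M^n$ is free and $\Theta\notin\mathcal O$, then for some $i$ and some $\lambda_i\ne0$, the function $g_i=\langle\lambda_i,\nabla_\theta f(\theta_i,\cdot)\rangle$ vanishes on $Z$.*

*Proof.* A proper convex cone in $\mathbb R^{np}$ lies in a closed half-space. So there is $(\lambda_1,\dots,\lambda_n)\neq0$ with
$$\sum_i\big(\chi(f_i(x))-y(x)\big)g_i(x)\ge0\qquad\text{for all }x\in X. \tag{4}$$

For soft labels, the left side vanishes on $Z$, so its gradient vanishes there too. Since $\chi'>0$, this gives $\sum_ig_i\,(\nabla f_i-\nabla f^*)=0$ on $Z$. Independence of the gradients near $x_0$ yields $g_i=0$ for all $i$.

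For hard labels, approach the boundary $B=\{f^*=0\}$ from both sides. Then (4) holds on $B$ with $y(x)$ replaced by $0$, and also by $1$. By convex combination it holds with any constant in $[0,1]$. Given $x\in Z$, use the constant $\chi(f_1(x))$. The resulting function attains its minimum on $B$ at $x$, so $\sum_ig_i\nabla f_i$ is parallel to $\nabla f^*$ there. Again all $g_i(x)=0$. ∎

**Lemma B.4.** *If $\Theta,\Theta'\in M^n$ and the $2n$-tuple $(\Theta,\Theta')$ is free, then at least one of $\Theta,\Theta'$ belongs to $\mathcal O$.*

*Proof.* Suppose not. Lemma B.3 gives nonzero directions with $g_i=0$ on $Z$ and $g'_j=0$ on $Z'$. By freeness, $S=Z\cap Z'$ is a submanifold. Its codimension is $2n$ for soft labels and $2n-1$ for hard labels. Each network output has nonzero differential on $S$.

*Counting relations.* The normal space of $S$ at $x_0$ lies in the span of $\nabla f^*$ and the $2n$ output gradients. By (3), the $2nm$ preactivations are therefore $\mathbb Q$-independent modulo constants on $S$. Lemma A.1 shows that the field generated by $x$ and all activations has transcendence degree at least
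$$d+2nm-\operatorname{codim}S. \tag{5}$$

Put $\mathbb F=\mathbb R(x,f_1,f_1')$. This field contains all $2n$ outputs. It has $d+1$ listed generators for soft labels, because $f_1=f_1'$ on $S$, and $d+2$ for hard labels. These generators and the $2n$ lists $\bar t$ generate the whole field. In both cases, their total number exceeds (5) by exactly one. Thus the transcendence degree falls short of the number of generators by **at most one**.

*Locating the relation.* The lists $\bar t$ of $\theta_i$ and $\theta_j'$ cannot both be algebraically dependent over $\mathbb F$, since that would give a shortfall of two. Apply Lemma A.2 to one whose list is independent. Its direction is nonzero, so some nonzero affine function $L(x)$ vanishes on $S$. As $L(x_0)=0$, we have $\nabla L\neq0$.

The relation $L=0$ accounts for the entire shortfall. Hence both lists are independent over $\mathbb F$, and every affine function vanishing on $S$ is a multiple of $L$. Lemma A.2 now applies to both networks. It gives, as functions on $\mathbb R^d$,
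$$g_i=L\cdot(w^\top\delta_1),\qquad g'_j=L\cdot(w'^\top\delta_1')$$
for nonzero real vectors $w,w'$.

By part 1 of that lemma, the second factors have nonzero Taylor series on $S$, and hence on $Z$ and $Z'$ respectively. Power series rings have no zero divisors. So $L$ has zero Taylor series on both $Z$ and $Z'$, and $\nabla L$ is normal to both at $x_0$.

*The contradiction.* For soft labels, the two normal spaces are spanned by the $\nabla f_k-\nabla f^*$ and by the $\nabla f'_k-\nabla f^*$. By freeness they meet only in zero, contradicting $\nabla L\ne0$.

For hard labels, the normal spaces meet in $\mathbb R\nabla f^*(x_0)$. After scaling, $L$ is the linearization of $f^*$ at $x_0$. Since $f^*-L$ has zero Taylor series on $Z$, the Hessian of $f^*$ vanishes as a quadratic form on $T_{x_0}Z$. This space has codimension $n-1$ in $\nabla f^*(x_0)^\perp$. The restricted Hessian therefore has rank at most $2n-2$, contrary to Definition 3.1. ∎

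### B.3 The Failures Have Codimension Two

Use the weights and the hidden preactivations at $x_0$ as coordinates on $M$. They determine the biases and identify $M$ with $\mathbb R^{p-1}$. Let $M^\times$ be the part where all entries of $a$ are nonzero.

Call a set **thin** if it lies in a countable union of submanifolds of codimension at least two. Preimages of thin sets under submersions are thin. The set of linearly dependent $k$-tuples in $\mathbb R^D$ is thin when $D\ge k+1$.

**Lemma B.5.** *Fix a free tuple $\Theta'$ of length $r\in\{0,n\}$. The set of $\Theta\in(M^\times)^n$ for which $(\Theta,\Theta')$ is not free is thin.*

*Proof.* Having a zero column is a thin condition. Evaluate everything at $x_0$, and put $D_l=\operatorname{diag}(1-t_l^2)$. In our coordinates, $D_l$ is invertible and does not depend on the weights.

We have $\delta_H=D_Ha\neq0$. Where $\delta_{l+1}\ne0$, the vector $\delta_l=D_lW_{l+1}^\top\delta_{l+1}$ is a submersive function of $W_{l+1}$. So all $\delta_l$ are nonzero off a thin set.

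It suffices to treat one rational $q\neq0$. For a given network in $\Theta$, let $q_l$ be its coefficients in layer $l$, and define
$$h_H=q_H,\qquad h_l=q_l+D_lW_{l+1}^\top h_{l+1}.$$
Its output gradient is $W_1^\top\delta_1$, and its contribution to the last vector in (3) is $W_1^\top h_1$.

Suppose its coefficients are not all zero, and let $l$ be the highest layer with $q_l\ne0$. Then $h_l=q_l$, while $\delta_l$ is submersive in $W_{l+1}$, or in $a$ if $l=H$. Since $m_l\ge3$, the pair $(h_l,\delta_l)$ is independent off a thin set. Wherever $(h_{k+1},\delta_{k+1})$ is independent, $(h_k,\delta_k)$ is a submersive function of $W_{k+1}$. By induction, $(h_1,\delta_1)$ is independent off a thin set.

Now vary the first-layer matrices of $\Theta$. There are two cases.

- If $q$ involves a network of $\Theta$, the $n$ output gradients and the last vector in (3) form a submersion to $(\mathbb R^d)^{n+1}$. The other $r+1$ vectors are fixed and independent.
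- Otherwise, the $n$ output gradients form a submersion to $(\mathbb R^d)^n$. The other $r+2$ vectors are fixed, and independent because $\Theta'$ is free.

In either case there are $n+r+2\le d-1$ vectors in total. Passing to the quotient by the fixed vectors shows that dependence is thin. ∎

**Lemma B.6.** *The set $(M^\times)^n\setminus\mathcal O$ is thin.*

*Proof.* If it contains no free tuple, apply Lemma B.5 with $r=0$. Otherwise fix a free $\Theta'$ in it. By Lemma B.4, $(\Theta,\Theta')$ is not free for any $\Theta$ in the set. Apply Lemma B.5 with $r=n$. ∎

### B.4 Completing the Proof

**Proposition B.7.** *There are an open set $\mathcal G$ of full measure and an open set $\mathcal T\subset\mathcal O$ with $M^n\subset\overline{\mathcal T}$, such that from every point of $\mathcal G$, every point of $\mathcal T$ is reachable up to sign flips.*

*Proof.* The signs $\sigma$ of the output weights divide $(M^\times)^n$ into pieces $M_\sigma$, which are open and convex in our coordinates.

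Removing a thin set from an open convex set leaves it path connected. To see this, fix two points outside the thin set. The cone over the thin set from either point has measure zero. So almost every intermediate point gives a two-segment path that avoids the thin set.

By Lemma B.6, $\mathcal O\cap M_\sigma$ is thus connected and dense in $M_\sigma$. Let $\mathcal O_\sigma$ be the component of $\mathcal O$ that contains it, and set $\mathcal T=\bigcup_\sigma\mathcal O_\sigma$. Sign flips are orthogonal maps that preserve $f$. They therefore preserve $\mathcal O$ and permute the $\mathcal O_\sigma$ transitively. By Lemma B.2, it remains to reach some $\mathcal O_\sigma$.

Let $F(\theta)=f(\theta,x_0)-f^*(x_0)$. Because of the output bias, $\|\nabla F\|\ge1$. The field $\nabla F/\|\nabla F\|^2$ is bounded, so it has a complete flow $\Phi_s$, along which $F$ increases at unit rate. Put $\pi(\theta)=\Phi_{-F(\theta)}(\theta)$. Then $(\pi,F):\mathbb R^p\to M\times\mathbb R$ is a diffeomorphism. Consequently
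$$\mathcal G=\{\Theta:(\pi(\theta_1),\dots,\pi(\theta_n))\in\mathcal O\cap(M^\times)^n\}$$
is open and has full measure.

Consider gradient flow on the single example $(x_0,\chi(f^*(x_0)))$. It follows the same curves as $\Phi$. It drives $F$ monotonically to zero, since $\chi$ is strictly increasing and $\|\nabla F\|\ge1$. So each $\theta_i$ converges to $\pi(\theta_i)$, and a tuple in $\mathcal G$ enters some $\mathcal O_\sigma$ in finite time.

For soft labels this example is correctly labelled. For hard labels, use the equal mixture of two inputs near $x_0$ on opposite sides of the boundary. As the inputs approach $x_0$, its flow converges to the flow just described on finite time intervals. It therefore enters the same open set. ∎

To prove Theorem 4.1, choose a point of $\mathcal T$ within $\varepsilon/2$ of the target tuple. Reach a sign flip of it by Proposition B.7, and apply Lemma B.1 with tolerance $\varepsilon/2$. The recursion in that lemma is (1), run on all $n$ networks with the same examples. ∎

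## Appendix C. Proof of Theorem 4.2

Call a family of networks **independent** if they are nondegenerate and all their hidden preactivations and outputs, as functions on $\mathbb R^d$, are $\mathbb Q$-independent modulo constants.

**Lemma C.1.** *Let $\theta_0,\dots,\theta_n$ be independent. Use soft labels from $f^*=f(\theta_0,\cdot)$ on a nonempty open set $X$. Then:*

1. *for each $i$, the vectors $\nabla_\theta f(\theta_i,x)$, $x\in X$, span $\mathbb R^p$;*
2. *the vectors $V_x(\theta_1,\dots,\theta_n)$, $x\in X$, span $\mathbb R^{np}$.*

*Proof.* Apply Lemma A.1 with $S$ open, including the outputs among the $w$'s. It shows that $x$, all activations, and $e^{f_0},\dots,e^{f_n}$ are algebraically independent. By Lemma A.2, $g_i=\langle\lambda_i,\nabla_\theta f(\theta_i,\cdot)\rangle$ vanishes on $X$ only if $\lambda_i=0$. This proves part 1.

For part 2, suppose that $\sum_{i\ge1}(\chi(f_i)-\chi(f_0))g_i=0$ on $X$. We show that every $g_i=0$.

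For cross-entropy, the $\chi(f_i)$ are algebraically independent over the field of $x$ and the activations. That field contains the $g_i$, so they vanish.

For squared loss, only $f_0$ involves the activations of network $0$. Hence $\sum_ig_i=0$ and $\sum_if_ig_i=0$. The first identity shows that $g_i$ cannot involve the activations of network $i$, so it is a polynomial in $x$ alone. In the second, the coefficient of a last-layer activation of network $i$ is then a nonzero multiple of $g_i$. ∎

**Lemma C.2.** *In the setting of Theorem 4.1, suppose that the vectors $V_x(\Theta)$ span $\mathbb R^{np}$. Then every point of $\mathcal T$ is reachable from $\Theta$ up to sign flips.*

*Proof.* Choose a basis $V_{x_1}(\Theta),\dots,V_{x_{np}}(\Theta)$. Send $u$ to the time-one flow of $\sum_ju_jV_{x_j}$ from $\Theta$. This map is a local diffeomorphism at $u=0$. Small positive $u$ therefore reach a nonempty open set, which meets $\mathcal G$. Apply Proposition B.7. ∎

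**Lemma C.3.** *For almost every pipeline, the family $(\theta_A)_{A\subset[N]}$ is independent, and no $\det DT_k$ vanishes identically.*

*Proof.* For a nonzero rational vector $q$ indexed by the hidden neurons and the output of one network, put
$$\varphi_q(\theta)=\sum_\nu q_\nu\,\partial_{x_1}z_\nu(\theta,0),$$
where the output counts as a further preactivation. At zero biases this equals $\sum_lq_l^\top W_l\cdots W_1e_1$, with $W_{H+1}=a^\top$. The terms have different positive degrees, so $\varphi_q$ is nonconstant. Nonzero analytic functions have null zero sets. Hence almost every single network is independent, and Lemma C.1(1) applies to it.

Regard $U_{x,y}=-G(\cdot\,;x,y)$ as a derivation acting on functions of $\theta$. We claim that for every nonconstant analytic $h$, some $U_{x,y}h$ is nonconstant. Suppose instead that all are constant. Each is then zero, because $U_{x,y}$ vanishes wherever $\chi(f(\theta,x))=y$. So $\nabla h(\theta)$ is orthogonal to every $\nabla_\theta f(\theta,x)$. By Lemma C.1(1), $\nabla h=0$ almost everywhere, a contradiction.

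All checkpoints are analytic in the pipeline parameters, where we allow the learning rates $\eta_k$ to be any real numbers. A rational relation $(q^A)_A\ne0$ among preactivations and outputs forces
$$\sum_A\varphi_{q^A}(\theta_A)=0, \tag{6}$$
with $\varphi_0=0$. We show that (6) does not hold identically.

Choose $A=\{k_1<\dots<k_r\}$ maximal under inclusion with $q^A\neq0$. Let each stage $k$ repeat a single example, with field $U_k$. Then $T_k=\mathrm{id}+c_k\eta_kU_k+O(\eta_k^2)$ for some $c_k>0$. Differentiate the left side of (6) once in each of $\eta_{k_1},\dots,\eta_{k_r}$, at zero learning rates. By maximality, only the term for $A$ survives. It is a positive multiple of
$$U_{k_1}\cdots U_{k_r}\varphi_{q^A}(\theta_\varnothing).$$
By the claim, the examples can be chosen successively to make this a nonconstant function of $\theta_\varnothing$.

Each of the countably many relations thus holds only on a null set. Finally, at zero learning rates we have $\theta_A=\theta_\varnothing$ and $\det DT_k(0)=1$. By analyticity, almost every pipeline has nondegenerate checkpoints and $\det DT_k(0)\neq0$. ∎

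*Proof of Theorem 4.2.* Take a pipeline as in Lemma C.3. Put $\theta_0=\theta_{[N]}$, $\theta_i=\theta_{[N]\setminus S_i}$, and $f^*=f(\theta_0,\cdot)$. Runs with soft labels from $f^*$ are silent at $\theta_0$. Since $f^*$ is analytic and nonconstant, $X$ contains an anchor $x_0\ne x_{\rm test}$.

The architecture can take any two prescribed values at $x_0$ and $x_{\rm test}$. Indeed, choose hidden weights so that one last-layer neuron distinguishes the two points, and solve for its output weight and $c$. So there are targets in $M$ with $\gamma(\theta_i^\dagger)=\gamma(\theta_0)-\tau_i$. By Lemmas C.1 and C.2, we can reach a tuple $\Theta^e\in\mathcal O$ whose test outputs are within $\varepsilon/2$ of these values.

Along this controlled trajectory, $\theta_0$ is stationary. The Jacobian $J$ of the flow at $\theta_0$ satisfies
$$\dot J=-\sum_ju_j\,\chi'(f^*(x_j))\,\nabla_\theta f(\theta_0,x_j)\nabla_\theta f(\theta_0,x_j)^\top J. \tag{7}$$

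By Lemma C.1(1), choose finitely many inputs whose parameter gradients at $\theta_0$ span $\mathbb R^p$, and give each weight one. Since $\Theta^e\in\mathcal O$, we can add further inputs with nonnegative weights so that $\sum_ju_jV_{x_j}(\Theta^e)=0$. Continue with these constant weights. The tuple stays at $\Theta^e$. The sum of matrices in (7) is positive definite, so $J$ becomes as small as we wish.

Apply Lemma B.1 to the joint system $(\Theta,J)$. The discrete recursion for $J$ is the derivative of (1) at $\theta_0$. We obtain a silent run $\Psi$ with
$$|\gamma(\theta_0)-\gamma(\Psi(\theta_i))-\tau_i|<\varepsilon\qquad(i=1,\dots,n)$$
and with $\|D\Psi(\theta_0)\|$ as small as required. This proves part 1.

Each of the finitely many sets of earlier steps now has AA-Score $\nabla\gamma(\theta_0)^\top D\Psi(\theta_0)E$, with $E$ independent of $\Psi$. The silent steps have zero state increments and contribute nothing. This proves part 2. ∎

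## Appendix D. Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Padding preserves the prefix outcomes, which gives one inclusion. For the other, fix a pipeline as in Lemma C.3 and a table $\tilde Y$ with the correct prefix values.

Every nonprefix set has the form $A=B\cup\{k\}$, with $k=\max A\ge2$ and $B\subsetneq[k-1]$. Call $k$ its **level**. Its checkpoint in a padded pipeline is
$$\tilde\theta_A=\Psi_k\big(T_k(\tilde\theta_B)\big).$$
Level $k$ has $n_k=2^{k-1}-1$ sets, and $2n_k+3\le d$. Let $\mathcal T_k$ be the set from Proposition B.7 for these $n_k$ networks, with soft labels from $f(\theta_{[k]},\cdot)$ and an anchor different from $x_{\rm test}$.

We must choose the targets so that steering at one level keeps steering possible at the later levels. Consider an assignment $\xi=(\xi_A)$ of parameters to the nonprefix sets, and put $\xi_{[j]}=\theta_{[j]}$. Say that $\xi$ is **good at level $k$** if the fields $V_x$ of that level span at the tuple $(T_k(\xi_B))_{B\subsetneq[k-1]}$. This is an open condition, and it involves only lower levels.

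It also holds for almost every $\xi$. The network $\theta_{[k]}$ and the networks $T_k(\xi_{[j]})=\theta_{[j]\cup\{k\}}$, $j\le k-2$, are independent by Lemma C.3. Adding almost any further networks preserves independence, because each $\varphi_q$ is nonconstant and analytic. Preimages of null sets under $T_k$ are null, because $T_k$ is a local diffeomorphism off a null set. So for almost every $\xi$ the whole family is independent, and Lemma C.1(2) applies.

Let $\mathcal U$ be the set of assignments all of whose sign flips are good at every level. It is open and dense. The open set $\prod_k\mathcal T_k$ has in its closure an assignment with test outputs exactly $\tilde Y(A)$, by the two-point interpolation used in Appendix C. We may therefore choose
$$\xi\in\mathcal U\cap\prod_k\mathcal T_k$$
with test outputs as close to $\tilde Y$ as desired. Choose small balls around the $\xi_A$ whose product lies in $\mathcal U$.

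Take $\Psi_1$ empty, and construct $\Psi_2,\dots,\Psi_N$ in order. Suppose all checkpoints of level below $k$ lie in their balls, up to sign flips. The spanning condition then holds at level $k$. Lemmas C.2 and B.1 give a run $\Psi_k$, silent at $\theta_{[k]}$, that puts all level-$k$ checkpoints in their balls up to sign flips. It does not affect lower levels.

Sign flips preserve $\gamma$, and the balls can be arbitrarily small. Hence $\tilde Y$ lies in the closure. ∎

*Proof of Corollary 4.4.* Put $w_k=Y([k])-Y([k-1])$. The additive table $\tilde Y(A)=Y(\varnothing)+\sum_{k\in A}w_k$ agrees with $Y$ on the prefixes. By Theorem 4.3, it is a limit of tables of paddings. Invariance and continuity give $\phi(Y)=\phi(\tilde Y)$, and correctness on additive tables gives $\phi_k(\tilde Y)=w_k$. The converse is immediate. ∎
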